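# DECOMPOSITION OF MONOTONE VARIATIONAL INCLUSIONS WITHOUT THE ENLARGEMENT ASSUMPTION VIA A FRACTIONAL HALPERN UPDATE

Claude

*Autonomous unpublished manuscript*

Solodov's convergence theorem for the hybrid proximal decomposition method allows $\varepsilon$-enlargements in the subproblems only if the enlargement of one block is compatible with that of the whole operator. We show that his method can diverge without this assumption, even on an invertible linear problem. We then remove the assumption, keeping the subproblems and their relative error test and changing only the update. For solvable monotone problems with Lipschitz coupling, any fixed tolerance $\sigma<1$ and a small constant regularization parameter, the new iterates converge to a solution. The residual decays polynomially, and convergence is linear under an error bound. The same update solves any solvable maximal monotone inclusion in a Euclidean space from resolvents computed with a constant relative error $\eta<1$. In that setting it attains the residual rate $O(N^{-\beta})$ for every $\beta<\frac2\pi\arccos\eta$, and no linear span method can guarantee an exponent above this threshold.

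*Keywords:* Maximal monotone operator; Decomposition; Enlargement of operator; Relative error; Halpern iteration; Fractional integration

## 1 INTRODUCTION

Let $T$ be a maximal monotone operator on a Euclidean space $Z$. We are concerned with the inclusion
$$0\in T(z). \tag{1}$$
For $\alpha>0$, put $J=(I+\alpha T)^{-1}$ and $R=I-J$. The residual $R$ is continuous, vanishes exactly on $T^{-1}(0)$, and satisfies $R(z)\in\alpha T(J(z))$.

An approximate proximal step from $z$ to $z-g$ has relative error $\eta$ if
$$\|g-R(z)\|\le\eta\|g\|. \tag{2}$$
This is criterion (B) of Rockafellar [13], who requires the tolerances to be summable. With a constant tolerance, the proximal iteration can diverge [16].

The hybrid framework of Solodov and Svaiter [16,17] does permit a constant tolerance, but it needs more information than (2). The subproblem must supply a point $\hat z$ and a vector $\hat v$ in the enlargement
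$$T^\varepsilon(\hat z)=\{v\mid\langle v-v',\hat z-z'\rangle\ge-\varepsilon\ \text{ for all } z'\in Z,\ v'\in T(z')\}.$$
This inclusion yields a half-space containing the solutions, and the update moves towards it.

Solodov [15] used this framework to unify and extend the decomposition schemes of Chen and Teboulle [2] and Tseng [19]. His hybrid proximal decomposition method (HPDM) applies to
$$T(z)=F(x,y)\times\big(G(x,y)+H(y)\big),\qquad z=(x,y)\in Z=X\times Y. \tag{3}$$
Its subproblem in $x$ involves only the enlargement $F^\varepsilon(x,y)$ of $F(\cdot,y)$ at $x$, with $y$ frozen. His main result [15, Theorem 2.1] gives convergence, and a linear rate under an error bound. It requires either $\varepsilon=0$ at every iteration or the assumption

**(A5)** if $u\in F^\varepsilon(x,y)$ and $w\in G(x,y)+H(y)$, then $(u,w)\in T^\varepsilon(x,y)$.

As noted in Ref. [15], (A5) holds for certain primal–dual problems but fails in general.

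The later variable metric and block-decomposition methods [8,11] also work within the hybrid framework, so they too need an element of an enlargement of $T$. Outside that framework, the recent inexact Halpern method of Ref. [20] relies on summability conditions, and nonsummable errors are considered in Ref. [5]. We know of no earlier method that solves a general monotone inclusion using only (2) with a constant $\eta$.

This article establishes the following.

- **(A5) can be removed** (Theorem 2.1). We keep the other hypotheses on the problem, the subproblems, the acceptance test and the full range $\sigma<1$ of tolerances in Ref. [15]. We take $\alpha$ constant and replace the update. Both conclusions of Solodov's theorem then hold, together with a global complexity bound.
- **The update has to change** (Proposition 3.1). Without (A5), HPDM can diverge for every $\sigma\in(0,1)$ and all small $\alpha$.
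- **The new update has the optimal exponent for criterion (2)** (Theorem 3.1). Among linear span methods, the critical exponent of the residual rate is $\frac2\pi\arccos\eta$.

The new update is a version of Halpern's iteration [3,4,7] in which summation is replaced by fractional summation of order $\beta<1$, with the standard convolution weights [9]. The idea that a fractional integrator gives a stability margin at all frequencies goes back to Bode [1]. Our proof uses a multiplier of Zames–Falb type [21]. Such multipliers were applied to optimization methods, including ones with relative noise, in Ref. [6]. The lower bound combines Nemirovsky's polynomial technique [12] with a Markov-type inequality at a corner, in the spirit of Szegő [18].

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of any Euclidean space, and $\|\cdot\|$ also for the operator norm. The vector of ones is $\mathbf 1$, and inequalities between vectors are componentwise. A matrix $M$ of order $N+1$ acts on $\mathbf u\in Z^{N+1}$ by $(M\mathbf u)_k=\sum_lM_{kl}\mathbf u_l$. Finally, $D(z)=\operatorname{dist}(z,T^{-1}(0))$.

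## 2 THE GENERAL DECOMPOSITION SCHEME

Let $T$ be given by (3), with $F$ and $H$ set-valued. We use the first four assumptions of Ref. [15]:

- **(A1)** $G$ is single-valued and continuous on $X\times Y$;
- **(A2)** $H$ is maximal monotone;
- **(A3)** $(x,y)\mapsto F(x,y)\times G(x,y)$ is maximal monotone;
- **(A4)** $\operatorname{dom}H\subset\operatorname{ri}\{y\mid F(x,y)\ne\emptyset\text{ for some }x\}$.

They imply that $T$ is maximal monotone, and that $F(\cdot,y)$ is maximal monotone for each $y\in\operatorname{dom}H$ (see Ref. [15, Section 2] and Ref. [19, Lemma 2.1]).

Fix $\alpha>0$ and $\sigma\in(0,1)$. Apart from its output $g$, the following step is the one used in HPDM.

**Decomposition Step at $z=(x,y)$.** Choose a continuous monotone splitting function $G_1:Y\to Y$, which may differ from step to step. Compute $\hat y$ and $\hat h\in H(\hat y)$ such that
$$\hat y+\alpha\big(\hat h+G_1(\hat y)\big)=y-\alpha\big(G(x,y)-G_1(y)\big). \tag{4}$$
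Then find $\hat x$, $\varepsilon\ge0$ and $\hat u\in F^\varepsilon(\hat x,\hat y)$ such that
$$\|\alpha\hat v+\hat z-z\|^2+2\alpha\varepsilon\le\sigma\big(\|\alpha\hat v\|^2+\|\hat z-z\|^2\big), \tag{5}$$
where $\hat z=(\hat x,\hat y)$, $\hat w=G(\hat x,\hat y)+\hat h$ and $\hat v=(\hat u,\hat w)$. Return
$$g=\tfrac12(\alpha\hat v+z-\hat z).$$

To define the update, take $\beta\in(0,1)$ and set $\omega_0=\gamma_0=1$ and
$$\omega_j=\frac{j-1+\beta}{j}\,\omega_{j-1},\qquad \gamma_j=\frac{j+\beta}{j}\,\gamma_{j-1}\qquad(j\ge1).$$
These are the Taylor coefficients of $(1-s)^{-\beta}$ and $(1-s)^{-\beta-1}$, respectively. In particular, $\gamma_k=\omega_0+\dots+\omega_k$. Let $\tau>0$ be a stepsize.

**ALGORITHM 2.1 (Fractional Halpern procedure)** *The inputs are an anchor $a\in Z$, a target $\nu>0$ and a radius $\rho\in(0,\infty]$. For $N=0,1,2,\dots$, do the following.*

`Trial Point.` *Set*
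$$\xi^N=a-\frac{\tau}{\gamma_N}\sum_{j=0}^{N-1}\omega_{N-j}\,\gamma_j\,g^j, \tag{6}$$
*and let $g^N$ be the output of a Decomposition Step at $\xi^N$.*

`Selection.` *Let $k(N)$ be an index attaining*
$$m_N=\min_{0\le k\le N}\big(\|\xi^k-a\|^2+\tau^2\gamma_N^2\|g^k\|^2\big)^{1/2}.$$

`Test.` *If $m_N>\rho$, stop and report failure. Otherwise, if $\|g^{k(N)}\|\le\nu$, stop and return $\xi^{k(N)}$.*

For $\beta=1$ and exact data, (6) would be Halpern's iteration for the map $I-\tau R$.

A fixed anchor is enough to make the residual small. To obtain a convergent sequence we also move the anchor, and we undo moves that prove premature.

**ALGORITHM 2.2 (Decomposition with fractional update)** *Choose $z^0\in Z$, $\nu_0>0$ and $\bar\rho>0$. Put $\nu_t=2^{-t}\nu_0$, $\rho_0=\infty$ and $\rho_j=\bar\rho/j^2$ for $j\ge1$. Maintain a list of anchors $a^0,\dots,a^j$, starting with $j=0$ and $a^0=z^0$. For $t=1,2,\dots$, do the following.*

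`Inner Call.` *Run Algorithm 2.1 with inputs $(a^j,\nu_t,\rho_j)$. If it fails, delete $a^j$, set $j:=j-1$ and repeat the Inner Call.*

`Update.` *Let $z^t$ be the returned point. Append $a^{j+1}:=z^t$ to the list and set $j:=j+1$.*

The analysis rests on three lemmas. The first shows that (5) implies (2), whether or not (A5) holds.

**LEMMA 2.1** *Assume (A1)–(A4), and let $G$ and $G_1$ be Lipschitz-continuous with modulus $L>0$. If $\alpha\le\sqrt\sigma/(2L)$, then the Decomposition Step can be carried out at every $z$. Every output $g$ satisfies (2) with $\eta=\sqrt\sigma+4\alpha L$.*

*Proof* Since $H+G_1$ is maximal monotone, (4) is solvable. Put $d=z-\hat z$ and $\delta=\alpha\hat v-d=(r,s)\in X\times Y$. By (4),
$$s=\alpha\big(G(\hat z)-G(z)+G_1(y)-G_1(\hat y)\big),\qquad\text{so}\qquad\|s\|\le2\alpha L\|d\|. \tag{7}$$
Let $(x',u')$ be the exact solution of the subproblem in $x$:
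$$u'\in F(x',\hat y),\qquad x'+\alpha u'=x.$$
The choice $(\hat x,\hat u,\varepsilon)=(x',u',0)$ gives $r=0$, and so satisfies (5) by (7). This proves the first claim, as in Ref. [15].

Now take any triple $(\hat x,\hat u,\varepsilon)$ that satisfies (5). Substituting $\alpha\hat v=g+\delta/2$ and $d=g-\delta/2$ in (5), we get $(1-\sigma/2)\|\delta\|^2+2\alpha\varepsilon\le2\sigma\|g\|^2$. Hence
$$\|\delta\|^2/4+\alpha\varepsilon\le\sigma\|g\|^2. \tag{8}$$
In particular $\|d\|\le2\|g\|$, and (7) gives $\|s\|\le4\alpha L\|g\|$.

Write $g=(g_x,g_y)$ and $e=\alpha u'-g_x$. Then $\alpha(\hat u-u')=r/2-e$ and $\hat x-x'=r/2+e$. The inclusion $\hat u\in F^\varepsilon(\hat x,\hat y)$ therefore gives $\|r\|^2/4-\|e\|^2\ge-\alpha\varepsilon$. By (8),
$$\|e\|\le\sqrt\sigma\|g\|,\qquad\|\hat x-x'\|\le2\|g\|.$$
So the vector $n=\alpha\big(G(x',\hat y)-G(\hat x,\hat y)\big)$ satisfies $\|n\|\le2\alpha L\|g\|$.

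Put $z'=(x',\hat y)$, $d'=z-z'$ and $b'=(\alpha u',\alpha\hat w+n)$. Then $b'\in\alpha T(z')$, and
$$b'-d'=(0,s+n),\qquad\tfrac12(b'+d')=g+(e,n/2).$$
Monotonicity of $T$ at $z'$ and $J(z)$ gives $\langle b'-R(z),R(z)-d'\rangle\ge0$. Equivalently,
$$\|R(z)-\tfrac12(b'+d')\|\le\tfrac12\|b'-d'\|.$$
Thus $\|R(z)-g\|\le\|e\|+\|n\|+\|s\|/2\le(\sqrt\sigma+4\alpha L)\|g\|$. ∎

The second lemma constructs the multiplier. Fix $N\ge0$, and let $A$ be the lower triangular matrix with $A_{kj}=\omega_{k-j}$ for $0\le j\le k\le N$. Let $\gamma=(\gamma_0,\dots,\gamma_N)^\top=A\mathbf 1$.

**LEMMA 2.2** *There is a symmetric positive definite matrix $M$ of order $N+1$ such that:*

*(i) $\|M\|\le2$ and $\|M\gamma\|=\sqrt{N+1}$;*

*(ii) $M_{kl}\le0$ for $k\ne l$, and $M\gamma\ge0$;*

*(iii) $Q=MA$ is orthogonal, and $\frac12(Q+Q^\top)-\cos(\beta\pi/2)I$ is positive semidefinite.*

*Proof* Write $(1-s)^\beta=1-\sum_{j\ge1}b_js^j$. We have $b_1=\beta$ and $b_{j+1}=b_j(j-\beta)/(j+1)$. So the $b_j$ are positive and decreasing, and their sum is $1$.

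The matrix $B=A^{-1}$ is lower triangular, with unit diagonal and $B_{kj}=-b_{k-j}$ for $k>j$. Hence $\|B\|\le2$ and $B\gamma=\mathbf 1$. Define $M=(B^\top B)^{1/2}$. Then (i) holds.

For $k<l$,
$$(B^\top B)_{kl}=-b_{l-k}+\sum_{i=1}^{N-l}b_{l-k+i}\,b_i\le-b_{l-k}\Big(1-\sum_{i=1}^{N-l}b_i\Big)\le0.$$
Also, $B^\top B\gamma=B^\top\mathbf 1\ge0$. Therefore the symmetric matrix $E=I-B^\top B/4$ has nonnegative entries, has its spectrum in $[0,1)$, and satisfies $E\gamma\le\gamma$. The binomial series gives
$$M=2(I-E)^{1/2}=2\Big(I-\sum_{i\ge1}\mu_iE^i\Big),\qquad\mu_i>0,\quad\sum_i\mu_i=1.$$
Each $E^i$ has nonnegative entries and satisfies $E^i\gamma\le\gamma$. This proves (ii).

Let $B=UM$ be the polar decomposition, so that $Q=MB^{-1}=U^\top$. For $\zeta\in\mathbb C^{N+1}$, Parseval's identity gives
$$\zeta^*B\zeta=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\theta})^\beta\Big|\sum_k\zeta_ke^{ik\theta}\Big|^2d\theta .$$
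This number lies in the convex sector $|\arg|\le\beta\pi/2$, because the integrand does.

If $\zeta$ is an eigenvector of the orthogonal matrix $U$ with eigenvalue $\mu$, then $\zeta^*B\zeta=\mu\,\zeta^*M\zeta$. So $\mu$ lies in the same sector. As $|\mu|=1$, we have $\operatorname{Re}\mu\ge\cos(\beta\pi/2)$. Since $U$ is normal, (iii) follows. ∎

The third lemma is the key estimate. The errors in it are arbitrary, subject only to (2).

**LEMMA 2.3** *Let $T$ be maximal monotone with $T^{-1}(0)\ne\emptyset$. Let $\xi^k$ be generated by (6), with each $g^k$ satisfying (2) at $\xi^k$. Suppose that*
$$0<\tau\le\kappa:=\cos(\beta\pi/2)-\eta, \tag{9}$$
*and put $K=10/\kappa$. Then*
$$m_N\le KD(a)\qquad\text{for all }N. \tag{10}$$
*Consequently, Algorithm 2.1 stops after at most*
$$1+\Big(\frac{\min\{\rho,KD(a)\}}{\tau\nu}\Big)^{1/\beta} \tag{11}$$
*evaluations of $g$, and it does not fail if $KD(a)\le\rho$. A returned point $\xi$ satisfies $\|\xi-a\|\le\min\{\rho,KD(a)\}$ and $\|R(\xi)\|\le2\nu$.*

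*Proof* Let $\bar z$ be the solution nearest to $a$. Put $r^k=R(\xi^k)$ and $p^k=J(\xi^k)-\bar z$. By monotonicity of $T$,
$$\langle r^k-r^l,p^k-p^l\rangle\ge0,\qquad\langle r^k,p^k\rangle\ge0.$$
Define $\mathbf g,\mathbf r,\mathbf p,\mathbf a\in Z^{N+1}$ by
$$\mathbf g_k=\gamma_kg^k,\quad\mathbf r_k=\gamma_kr^k,\quad\mathbf p_k=\gamma_kp^k,\quad\mathbf a_k=\gamma_k(a-\bar z).$$
Let $M$ be as in Lemma 2.2, and put $W_{kl}=\gamma_kM_{kl}\gamma_l$. By Lemma 2.2(ii), the symmetric matrix $W$ has nonpositive off-diagonal entries and nonnegative row sums. Hence
$$\langle\mathbf r,M\mathbf p\rangle=\sum_{k<l}(-W_{kl})\langle r^k-r^l,p^k-p^l\rangle+\sum_k(W\mathbf 1)_k\langle r^k,p^k\rangle\ge0.$$
By (6), $\mathbf p=\mathbf a-\tau(A-I)\mathbf g-\mathbf r$. Substituting this, we obtain
$$\tau\langle\mathbf r,Q\mathbf g\rangle\le\langle\mathbf r,M\mathbf a\rangle+\tau\langle\mathbf r,M\mathbf g\rangle-\langle\mathbf r,M\mathbf r\rangle. \tag{12}$$

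Criterion (2) gives $\|\mathbf r-\mathbf g\|\le\eta\|\mathbf g\|$, and so $\|\mathbf r\|\le2\|\mathbf g\|$. By Lemma 2.2,
$$\begin{aligned}
\langle\mathbf r,Q\mathbf g\rangle&\ge\langle\mathbf g,Q\mathbf g\rangle-\eta\|\mathbf g\|^2\ge\kappa\|\mathbf g\|^2,\\
\langle\mathbf r,M\mathbf a\rangle&\le2\|\mathbf g\|\sqrt{N+1}\,D(a),\\
\tau\langle\mathbf r,M\mathbf g\rangle-\langle\mathbf r,M\mathbf r\rangle&\le\tfrac14\tau^2\langle\mathbf g,M\mathbf g\rangle\le\tfrac12\tau^2\|\mathbf g\|^2.
\end{aligned}$$
Since $\tau\le\kappa$, these bounds and (12) yield
$$\tau\|\mathbf g\|\le4\sqrt{N+1}\,D(a)/\kappa. \tag{13}$$

Next, $\gamma_k(\xi^k-a)=-\tau((A-I)\mathbf g)_k$, and $\|A-I\|\le\omega_1+\dots+\omega_N\le\gamma_N$. Therefore
$$m_N^2\sum_{k=0}^N\gamma_k^2\le\sum_{k=0}^N\gamma_k^2\big(\|\xi^k-a\|^2+\tau^2\gamma_N^2\|g^k\|^2\big)\le2\tau^2\gamma_N^2\|\mathbf g\|^2.$$
The ratio $\gamma_k/(k+1)$ is nonincreasing, so $\sum_{k\le N}\gamma_k^2\ge(N+1)\gamma_N^2/3$. Together with (13), this gives $m_N^2\le96D(a)^2/\kappa^2$, which proves (10).

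Bernoulli's inequality $1+\beta/j\ge(1+1/j)^\beta$ gives $\gamma_N\ge(N+1)^\beta$. If the algorithm does not stop at index $N$, then
$$\tau(N+1)^\beta\nu<\tau\gamma_N\|g^{k(N)}\|\le m_N\le\min\{\rho,KD(a)\}.$$
This proves (11). The remaining assertions follow from (10), the Test, and $\|R(\xi^k)\|\le(1+\eta)\|g^k\|$. ∎

We can now state the main result. For every $\sigma\in(0,1)$, its parameter conditions can be met as soon as $4\alpha L<\min\{2\sqrt\sigma,\,1-\sqrt\sigma\}$.

**THEOREM 2.1** *Suppose that $T^{-1}(0)\ne\emptyset$, that (A1)–(A4) hold, and that $G$ and all the splitting functions $G_1$ are Lipschitz-continuous with modulus $L>0$. Let $\sigma\in(0,1)$ and $0<\alpha\le\sqrt\sigma/(2L)$. Let $\beta\in(0,1)$ and $\tau$ satisfy (9) with $\eta=\sqrt\sigma+4\alpha L$, and put $K=10/\kappa$.*

*Then Algorithm 2.2 is well defined. The following statements hold for every choice of approximate solutions satisfying (5).*

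*(a) The sequence $\{z^t\}$ converges to some $\bar z\in T^{-1}(0)$.*

*(b) For $t\ge1$ we have $\|R(z^t)\|\le2\nu_t$. The total number of Decomposition Steps used to compute $z^1,\dots,z^t$ is at most*
$$t^2+2\Big(\frac{KD(z^0)+2\bar\rho}{\tau\nu_t}\Big)^{1/\beta}.$$

*(c) Suppose, in addition, that there are $c_1,c_2>0$ such that*
$$D(z)\le c_1\|v\|\qquad\text{whenever }v\in T(z)\text{ and }\|v\|\le c_2. \tag{14}$$
*Put $c_3=2(1+c_1/\alpha)$. Then, for all large $t$, iteration $t$ uses at most $1+(2Kc_3/\tau)^{1/\beta}$ Decomposition Steps, and*
$$\|z^t-\bar z\|\le2Kc_3\nu_0\,2^{-t}.$$
*Thus convergence is R-linear in the number of Decomposition Steps.*

*Proof* By Lemma 2.1, Lemma 2.3 applies to every Inner Call. Each call stops, and a call from $a^0$ cannot fail. So the method is well defined, and $\|R(z^t)\|\le2\nu_t$.

At any moment, each anchor $a^{i+1}$ in the list was produced by a call from the current $a^i$. Hence
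$$\|a^1-a^0\|\le KD(z^0),\qquad\|a^{i+1}-a^i\|\le\rho_i\quad(i\ge1). \tag{15}$$
Put $\Lambda=KD(z^0)+2\bar\rho$. Since $\sum_{i\ge1}\rho_i\le2\bar\rho$, we have $\|z^t-z^0\|\le\Lambda$ for all $t$.

We first prove (b). The calls in iteration $t$ start from distinct positions $j\le t-1$ of the list. By (11), they use at most
$$t+\frac{(KD(z^0))^{1/\beta}+\sum_{j\ge1}\rho_j^{1/\beta}}{(\tau\nu_t)^{1/\beta}}\le t+\Big(\frac{\Lambda}{\tau\nu_t}\Big)^{1/\beta}$$
steps. Summing over the iterations, and using $\sum_{i\ge0}2^{-i/\beta}\le2$, we obtain (b).

We turn to (a). The sequence $\{z^t\}$ is bounded, $R$ is continuous and $R(z^t)\to0$. Since $Z$ is finite-dimensional, it follows that $D(z^t)\to0$.

We claim that each position of the list is eventually held by an anchor that is never deleted. This is true for position $0$. Suppose it is true for position $j$. Once that anchor is in place, position $j+1$ is occupied at the end of every later iteration.

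If the occupant of position $j+1$ were deleted infinitely often, iterates $z^t$ with arbitrarily large $t$ would be deleted from that position. But $KD(z^t)\le\rho_{j+1}$ for large $t$, and by Lemma 2.3 a call from such an anchor does not fail. This contradiction proves the claim.

Let $j\ge1$. Once $a^j$ is permanent, (15) shows that all later iterates lie within distance $\sum_{i\ge j}\rho_i$ of it. These sums tend to zero as $j\to\infty$, so $\{z^t\}$ is a Cauchy sequence. Its limit $\bar z$ satisfies $R(\bar z)=0$, which proves (a).

Finally, assume (14). For large $t$, it applies to $R(z^t)/\alpha\in T(J(z^t))$ and gives
$$D(z^t)\le\|R(z^t)\|+D(J(z^t))\le(1+c_1/\alpha)\|R(z^t)\|\le c_3\nu_t.$$
The point $z^t$ is placed at a position $j$ with $1\le j\le t$. For large $t$ we have $Kc_3\nu_t\le\bar\rho/t^2\le\rho_j$. So iteration $t+1$ consists of a single successful call from $z^t$, with target $\nu_t/2$.

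By Lemma 2.3, this call uses at most $1+(2Kc_3/\tau)^{1/\beta}$ steps, and $\|z^{t+1}-z^t\|\le Kc_3\nu_t$. Summing these distances proves (c). ∎

*Remark 2.1* Condition (14) is the error bound used in Ref. [15], and it does not require a unique solution. The algorithm does not need to know $c_1$, $c_2$ or $D(z^0)$, nor whether (14) holds.

*Remark 2.2* If $\sigma<1/2$ and $\alpha$ is small, one can take $\beta>1/2$. The bound $O(\nu^{-1/\beta})$ for reaching residual $\nu$ is then smaller than the bound $O(\nu^{-2})$ proved in Ref. [10] for the hybrid extragradient update. Likewise, the number of steps per halving of the error bound in (c) is of order $(1+c_1/\alpha)^{1/\beta}$. The corresponding estimate in Ref. [15] is quadratic in $1+c_1/\alpha$.

*Remark 2.3* The new update has costs that HPDM does not have. The parameter $\alpha$ is kept constant, the vectors $g^j$ of the current call are stored, and the distance to the solution set need not decrease monotonically.

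## 3 SOME SPECIAL CASES

We consider two special cases. The first shows that the update of Ref. [15] cannot be kept. The second shows that the exponent in Lemma 2.3 cannot be raised.

### 3.1 A Linear Problem on Which the Original Update Diverges

After a Decomposition Step at $z$, HPDM moves to
$$z^+=z-\lambda\hat v,\qquad\lambda=\theta\,\frac{\langle\hat v,z-\hat z\rangle-\varepsilon}{\|\hat v\|^2},\qquad\theta\in[\underline\theta,\bar\theta]\subset(0,2). \tag{16}$$
Let $X=Y=\mathbb C$, regarded as $\mathbb R^2$. Write $p=x+y$ and $q=x-y$, and define
$$F(x,y)=p+iq,\qquad G(x,y)=p-iq,\qquad H=0. \tag{17}$$
Then $T$ is linear, $\langle T(z),z\rangle=|p|^2$ and $\|T(z)\|=2\|z\|$. So (A1)–(A4) and (14) hold, $G$ is Lipschitz-continuous, and $0$ is the only solution.

**PROPOSITION 3.1** *For every $\sigma\in(0,1)$ there is $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$, HPDM applied to (17), with $z^0=(1,-1)$ and $G_1=0$, admits approximate solutions satisfying (5) for which the norms of the iterates tend to infinity. This holds for any choice of the parameters $\theta$ in (16).*

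*Proof* Suppose that the current point satisfies $|p|\le|q|$ and $q\ne0$, as $z^0$ does. Then $\|z\|\le|q|$. Below, the constants in $O(\cdot)$ are absolute, and $\alpha$ is small in terms of $\sigma$ only.

Take $\hat y$ from (4), and put $e=-\sqrt{\sigma\alpha}\,q$ and $\varepsilon=|e|^2/4$. Define $\hat x$ and $\hat u$ by the linear equations
$$\hat u=F(\hat x,\hat y)+e,\qquad\hat x=x-\alpha\hat u.$$
For every $x'$,
$$\langle\hat u-F(x',\hat y),\hat x-x'\rangle=\langle e,\hat x-x'\rangle+|\hat x-x'|^2\ge-\varepsilon.$$
Hence $\hat u\in F^\varepsilon(\hat x,\hat y)$.

We have $\|\hat z-z\|=O(\alpha)|q|$, and so
$$\hat u+\hat w=2p+e+O(\alpha)|q|,\qquad\hat u-\hat w=2iq+e+O(\alpha)|q|. \tag{18}$$
In particular, $\|\hat v\|\ge|\hat u-\hat w|/\sqrt2\ge|q|$. By (7), the left-hand side of (5) is at most
$$O(\alpha^4)|q|^2+\tfrac12\sigma\alpha^2|q|^2\le\sigma\|\alpha\hat v\|^2.$$
So (5) holds.

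Expanding (5) gives $\langle\hat v,z-\hat z\rangle-\varepsilon\ge(1-\sigma)\alpha\|\hat v\|^2/2$. Therefore
$$\underline\theta(1-\sigma)\alpha/2\le\lambda\le2\|z-\hat z\|/\|\hat v\|=O(\alpha).$$
Let $p^+$ and $q^+$ correspond to $z^+$. By (18),
$$|q^+|\ge|q|\operatorname{Re}(q^+/q)\ge\big(1+\tfrac12\lambda\sqrt{\sigma\alpha}\big)|q|,\qquad|p^+|\le(1-2\lambda)|p|+\lambda|q|\le|q|.$$
Thus $|p^+|\le|q^+|$, and the construction can be repeated. At every iteration, $|q|$ is multiplied by at least a fixed factor greater than one. ∎

Theorem 2.1, on the other hand, applies to (17) with any approximate solutions that satisfy (5).

### 3.2 Proximal Steps with a Constant Relative Error

Now let $T$ be any maximal monotone operator. Suppose that it is accessed only through an oracle which, at each point $z$, returns some $g$ satisfying (2). A *linear span method* started at $a$ queries points $\xi^k\in a+\operatorname{span}\{g^0,\dots,g^{k-1}\}$. The proximal, inertial and Halpern iterations are of this form, and so is Algorithm 2.2.

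**THEOREM 3.1** *Let $\alpha>0$, $\eta\in(0,1)$ and $\beta^*=\frac2\pi\arccos\eta$.*

*(a) Let $0<\beta<\beta^*$ and $\tau=\kappa$, and suppose that $T^{-1}(0)\ne\emptyset$. With the oracle in place of the Decomposition Step, all conclusions of Theorem 2.1 hold. Moreover, the points (6) satisfy*
$$\|R(\xi^{k(N)})\|\le\frac{20\,D(a)}{\kappa^2(N+1)^\beta}.$$

*(b) Let $\beta^*<\beta<1$ and $N\ge1$. There exist a Euclidean space, an affine monotone operator $T$ with $D(0)\le1$, and an oracle satisfying (2), with the following property. For every linear span method started at $0$ and every $\xi\in\operatorname{span}\{g^0,\dots,g^{N-1}\}$,*
$$\|R(\xi)\|\ge\frac{(1-\eta)\big(\eta-\cos(\beta\pi/2)\big)}{2e\,(N+1)^\beta}.$$

*Proof* The proof of Theorem 2.1 used the Decomposition Step only through (2). The estimate in (a) follows from (10) and $\gamma_N\ge(N+1)^\beta$.

To prove (b), put $\lambda_0=(\eta-\cos(\beta\pi/2))/2>0$. For complex $w$ with $|w|\ge1$, define
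$$\psi(w)=-\lambda_0\,w(1-1/w)^\beta,\qquad\Gamma=\psi(\{|w|=1\}).$$
For $0<\theta<2\pi$, the number $\psi(e^{i\theta})$ has argument $(\theta-\pi)(1-\beta/2)$. Hence
$$|\lambda|\le2\lambda_0,\qquad\operatorname{Re}\lambda\ge-\cos(\beta\pi/2)|\lambda|\qquad(\lambda\in\Gamma). \tag{19}$$

Let $\mathcal P$ be the set of complex polynomials $P$ of degree at most $N$ with $P(0)=1$. For $P\in\mathcal P$, put $m=\max_\Gamma|\lambda P(\lambda)|$. The function $w^{-N-1}\psi(w)P(\psi(w))$ is analytic for $|w|>1$, including at infinity, and continuous up to the unit circle. So its modulus is at most $m$.

On the circle $|w|=1+1/N$ we have $|\psi(w)|\ge\lambda_0|w|(N+1)^{-\beta}$. On this circle, therefore,
$$|P(\psi(w))|\le(1+1/N)^N\,m\,(N+1)^\beta/\lambda_0\le e\,m\,(N+1)^\beta/\lambda_0.$$
The image of the circle under $\psi$ winds once around $0$. By the maximum principle, the same bound holds for $|P(0)|=1$. Thus
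$$\max_\Gamma|\lambda P(\lambda)|\ge\ell:=\frac{\lambda_0}{e(N+1)^\beta}\qquad\text{for all }P\in\mathcal P.$$

The integral $\int|\lambda P(\lambda)|^2d\mu$ is convex in $P$. It is linear and continuous in $\mu$ on the weakly compact convex set of probability measures on $\Gamma$. By the minimax theorem [14], there is one measure $\mu$ for which the integral is at least $\ell^2$ for all $P\in\mathcal P$. Only finitely many moments of $\mu$ are involved. By Carathéodory's theorem, we may therefore assume that $\mu$ has masses $\mu_1,\dots,\mu_n$ at points $\lambda_1,\dots,\lambda_n\in\Gamma$.

Let $Z=\mathbb C^n$, regarded as a real space, and let $\bar z=(\sqrt{\mu_1},\dots,\sqrt{\mu_n})$. Denote by $\lambda^+$ the projection of $\lambda$ onto the closed right half-plane. Define
$$T(z)=\alpha^{-1}\operatorname{diag}(\lambda_i^+)(z-\bar z),\qquad g(z)=\operatorname{diag}(\lambda_i)(z-\bar z).$$
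Then $T$ is monotone, $D(0)\le\|\bar z\|=1$, and
$$R(z)=\operatorname{diag}\Big(\frac{\lambda_i^+}{1+\lambda_i^+}\Big)(z-\bar z).$$
By (19), every $\lambda\in\Gamma$ satisfies
$$\Big|\lambda-\frac{\lambda^+}{1+\lambda^+}\Big|\le|\lambda-\lambda^+|+|\lambda^+|^2\le\big(\cos(\beta\pi/2)+2\lambda_0\big)|\lambda|=\eta|\lambda|.$$
So the oracle $g(\cdot)$ satisfies (2).

By induction on the number of queries, every $\xi\in\operatorname{span}\{g^0,\dots,g^{N-1}\}$ satisfies $\xi-\bar z=-\operatorname{diag}(P(\lambda_i))\bar z$ for some $P\in\mathcal P$. Hence $\|g(\xi)\|\ge\ell$, and (2) gives $\|R(\xi)\|\ge(1-\eta)\ell$. ∎

For fixed $\eta$ and large $N$, take $\beta=\beta^*-1/\log N$ in (a) and $\beta=\beta^*+1/\log N$ in (b). The best worst-case residual of a linear span method after $N$ oracle calls, with $D(a)\le1$, then lies between constant multiples of $N^{-\beta^*}/\log N$ and $N^{-\beta^*}\log^2N$.

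The lower bound concerns the information contained in (2). A Decomposition Step supplies more than that, and we do not claim that the exponent in Theorem 2.1(b) is optimal among all methods built on such steps.
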